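# Sinkhorn Scaling for Sequentially Composed Optimal Transports in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn's algorithm can scale a product of Gibbs kernels without forming the product, but its iteration count is polynomial in the inverse accuracy and the inverse regularization. Known algorithms with polylogarithmic dependence on both need the entries of the matrix. We give a randomized algorithm with both advantages. For any string diagram of optimal transports whose components have $m$ finite cost entries in total, it scales the composed kernel in time $m^{1+o(1)}L^{O(1)}$, where $L$ bounds the bit lengths of the data, the regularization and the accuracy. There is no further dependence on the number of compositions. The main new tool is a theorem on random walks in acyclic graphs: all log-probabilities of reaching one vertex from another are approximated, up to a subpolynomial factor, by distances in a graph of almost-linear size.

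## 1 Introduction

The algorithm of Sinkhorn and Knopp (1967) rescales the rows and columns of a nonnegative matrix $\mathbf K$ until they have prescribed sums. Since Cuturi (2013), it has been the usual solver for entropic optimal transport (OT), where $\mathbf K=\exp(-\mathbf C/\epsilon)$. Its iteration count is nearly independent of the dimension, but polynomial in $\|\mathbf C\|_\infty/\epsilon$ and in the inverse accuracy (Altschuler et al., 2017; Dvurechensky et al., 2018). Flow algorithms remove this polynomial dependence. They run in time almost linear in the number of nonzero entries of $\mathbf K$ (Chen et al., 2022).

Sinkhorn's algorithm keeps one advantage: it only multiplies $\mathbf K$ by vectors. This matters when the problem is assembled from components. Watanabe and Isobe (2024a) model hierarchical planning by string diagrams of OTs and reduce a diagram to a single OT by multiplying its cost matrices in the min-plus semiring. To avoid that multiplication, Watanabe and Isobe (2024b) design a Sinkhorn iteration for *sequentially composed OT* (SeqOT). They bound its complexity for two components and ask about longer chains and general diagrams.

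This paper shows that multiplying the components can be avoided at no polynomial price in accuracy, regularization or depth. For a chain of $M$ components with Gibbs kernels $\mathbf K^{(i)}$, the problem is to find vectors $\mathbf u,\mathbf v$ such that

$$
\mathrm{Diag}(\mathbf u)\,\mathbf K^{(1)}\mathbf K^{(2)}\cdots\mathbf K^{(M)}\,\mathrm{Diag}(\mathbf v)\quad\text{has marginals }\mathbf a\text{ and }\mathbf b. \tag{SeqScale}
$$

This is SeqOT regularized by the entropy of the whole route. It is also the Schrödinger bridge problem for a finite Markov chain. With this regularizer, a composite of entropic OTs is again an entropic OT. However, the objective is not a sum of costs of single arcs, so the flow algorithms do not apply to the factors. The product itself can have quadratically more entries than they do.

**Contributions.** There are three results.

1. We solve (SeqScale), and its analogue for every string diagram, at almost the cost of one Sinkhorn iteration.

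   > **Result 1 (informal version of Thm. 14).** If the components have $m$ finite cost entries in total, a $\delta$-accurate scaling can be computed with high probability in time $m^{1+o(1)}$ times a polynomial in the bit lengths of the data, $\epsilon$ and $\delta$.

   The same holds for every matrix that can be applied to a vector by a subtraction-free linear circuit with $m$ wires.

2. We replace sums over routes by shortest paths.

   > **Result 2 (informal version of Thm. 10).** Let $q(u,v)$ be the probability that a random walk on an acyclic graph with $m$ arcs reaches $v$ from $u$. In almost-linear time one can build a weighted digraph in which $\log\frac1{q(u,v)}\le\mathrm{dist}(u,v)\le m^{o(1)}\big(1+\log\frac1{q(u,v)}\big)$ for all $u,v$.

   Keeping only the likeliest route does not achieve this. With two states per layer and uniform transitions, $q=1/2$, while every route has probability $2^{-M}$.

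3. We combine these distances with a sparsifier to obtain an exponentially convergent iteration.

   > **Result 3 (informal version of Thm. 9).** Each step solves one sparse flow problem and, up to a negligible error, removes a fraction $1/(m^{o(1)}L)$ of the dual gap, where $L$ is the bit length.

**Organization.** §2 states the problem and the algorithm. §3 treats convergence and §4 the running time. §5 discusses earlier work and §6 concludes. Complete proofs are in the appendices.

**Notation.** Logarithms are natural unless marked, and $\|\cdot\|_1$ is the entrywise norm. For nonnegative arrays, $H(\mathbf p)=-\sum_i p_i(\log p_i-1)$ and $\mathrm{KL}(\mathbf p\|\mathbf q)=\sum_i (p_i\log\frac{p_i}{q_i}-p_i+q_i)$. For a vector $\mathbf z$ indexed by vertices, $z_{st}=z_s-z_t$. We write $\widehat O(X)$ for $X\,m^{o(1)}L^{O(1)}$. Algorithms use finite-precision arithmetic and may draw uniform random integers.

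## 2 Problem Formulation and the Algorithm

**Definition 1.** A *diagram* is an acyclic digraph $(V,E)$ without isolated vertices, with a cost $c_e$ on each arc. Put $m=|E|$ and $n=|V|\le2m$. The *entrances* $S$ are the vertices without incoming arcs, and the *exits* $T$ are those without outgoing arcs. A *route* is a path from $S$ to $T$. For $\epsilon>0$, let $K_e=e^{-c_e/\epsilon}$ and $K_\gamma=\prod_{e\in\gamma}K_e$. The *composed kernel* is
$$K_{st}=\sum_{\gamma\text{ from }s\text{ to }t}K_\gamma\qquad(s\in S,\ t\in T).$$

A string diagram gives a diagram whose vertices are its ports and whose arcs are the finite entries of its cost matrices. Sequential composition multiplies kernels, and parallel composition takes their direct sum.

**Definition 2.** Let $\mathbf a,\mathbf b$ be distributions on $S,T$. The *regularized problem* is to minimize
$$\sum_\gamma\Pi_\gamma\sum_{e\in\gamma}c_e-\epsilon H(\Pi)$$
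over distributions $\Pi$ on routes whose first and last vertices have laws $\mathbf a$ and $\mathbf b$. We assume that it is feasible and write $\Pi^*$ for the minimizer.

Put $\mathbf d=(\mathbf a,-\mathbf b)$. For $\mathbf x\in\mathbb R^{S\cup T}$ and a route $\gamma$ from $s$ to $t$, define
$$
\Pi(\mathbf x)_\gamma=K_\gamma e^{x_{st}},\qquad P(\mathbf x)_{st}=K_{st}e^{x_{st}},\qquad F(\mathbf x)=\|\mathbf P(\mathbf x)\|_1-\langle\mathbf d,\mathbf x\rangle .
$$

**Proposition 3.** The optimal value is $-\epsilon\inf F$, and $\mathrm{KL}(\Pi^*\|\Pi(\mathbf x))=F(\mathbf x)-\inf F$. If this gap is at most $\delta\le1$, then $\|\Pi(\mathbf x)-\Pi^*\|_1\le3\sqrt\delta$.

The same $\ell_1$ bound follows for each marginal of $\mathbf P(\mathbf x)$ and for the plan induced on each component. These plans are consistent on all inner boundaries. They are obtained from $\mathbf x$ by one forward and one backward pass (§D.3).

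**Remark 4.** In a chain, let $\mathbf P^{(i)}$ be the plans induced by $\Pi^*$, and let $\boldsymbol\mu^{(i)}$ be its laws on the inner boundaries. Since $\Pi^*$ is Markov, $H(\Pi^*)=\sum_iH(\mathbf P^{(i)})-\sum_iH(\boldsymbol\mu^{(i)})$. Watanabe and Isobe (2024b) regularize by the first sum alone. Their problem, like the unregularized one, is a flow problem with separable convex costs, of the kind treated by Chen et al. (2022). The second sum makes regularization commute with composition, and it also destroys separability.

From now on, $L\ge\log_2(2m)$ is an integer with the following properties. Each $|\log K_e|$ is at most $2^L$, and $\log K_e$ can be computed to $j$ binary places in time $(L+j)^{O(1)}$. The entries of $\mathbf a,\mathbf b$ have a common denominator at most $2^L$. The target accuracy is $\delta=2^{-L}$. Set
$$\Gamma=m(1+2^L),\qquad R=3n\Gamma,$$
and let $\mathbf x^0$ equal $-\Gamma$ on $S$ and $0$ on $T$.

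**Lemma 5.** We have $F(\mathbf x^0)\le\Gamma+1$, and $F(\mathbf x)\ge\frac12\|\mathbf P(\mathbf x)\|_1-\Gamma$ for every $\mathbf x$. There is $\mathbf x^*$ with $\|\mathbf x^*\|_\infty\le R$ and $F(\mathbf x^*)\le\inf F+\delta/3$.

See §A for the proofs. Call $\mathbf x$ *admissible* if $\|\mathbf x\|_\infty\le R$ and $F(\mathbf x)\le\Gamma+2$. Then $\|\mathbf P(\mathbf x)\|_1\le8\Gamma$. Both $\mathbf x^0$ and $\mathbf x^*$ are admissible.

The algorithm uses a small absolute constant $\eta$, fixed in §B, a large absolute integer constant $C$, and a number $1\le\alpha\le m^{o(1)}$, fixed in §D.3. Put
$$\xi=2^{-CL},\qquad\Lambda=2CL,$$
and let $\theta$ be the largest power of two not exceeding $1/(2\alpha\Lambda)$. For large $C$ we have $e^{-\Lambda}\le\xi^2$ and $\Lambda\ge\max\{4,1+\log(8\Gamma)\}$.

The matrix $\mathbf P(\mathbf x)$ is never formed. Two sparse objects stand in for it. One records where its mass is, and the other records how far each entry can safely grow.

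**Definition 6.** Let $\mathbf x$ be admissible and $\mathbf P=\mathbf P(\mathbf x)$. A *model* at $\mathbf x$ is a nonnegative $S\times T$ matrix $\widehat{\mathbf P}$ together with a digraph $\mathcal N$ with nonnegative integer lengths, such that:

- **(M1)** If $\widehat P_{st}>0$, then $P_{st}\ge\xi^2$.
- **(M2)** For every real $\mathbf z$,
$$\Big|\sum_{s,t}(\widehat P_{st}-P_{st})e^{\mathrm iz_{st}}\Big|\le\eta\sum_{s,t}P_{st}|e^{\mathrm iz_{st}}-1|^2+70m^2\xi .$$
- **(M3)** The vertices of $\mathcal N$ include $S\cup T$. No arc enters $S$ or leaves $T$, and every vertex reaches $T$. With $\lambda_{st}=\Lambda+\log(1/P_{st})\in[1,\infty]$,
$$\lambda_{st}\le\mathrm{dist}_{\mathcal N}(s,t)\le\alpha\lambda_{st}.$$

**Definition 7 (the iteration).** Start from $\mathbf x^0$. At $\mathbf x=\mathbf x^k$, take a model and define
$$
\widehat G(\mathbf z)=\tfrac12\sum_{s,t}\widehat P_{st}(e^{2z_{st}}-1)-\langle\mathbf d,\mathbf z\rangle,
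$$
$$
Z=\{\mathbf z:\ \|\mathbf x+\mathbf z\|_\infty\le R,\ \ z_{st}\le\theta\,\mathrm{dist}_{\mathcal N}(s,t)\text{ for all }s\in S,\ t\in T\}.
$$
Find $\mathbf z\in Z$ with $\widehat G(\mathbf z)\le\min_Z\widehat G+\xi$, and set $\mathbf x^{k+1}=\mathbf x+\mathbf z$.

The distance constraints are one-sided, so a single step may move the potentials very far. This is how the iteration avoids a factor $\|\mathbf C\|_\infty/\epsilon$.

## 3 Convergence

Fix an admissible $\mathbf x$ and a model there. The true change of the objective is
$$G(\mathbf z)=F(\mathbf x+\mathbf z)-F(\mathbf x)=\sum_{s,t}P_{st}(e^{z_{st}}-1)-\langle\mathbf d,\mathbf z\rangle .$$

**Lemma 8.** For every $\mathbf z\in Z$, we have $z_{st}\le1$ on the support of $\widehat{\mathbf P}$, and
$$G(\mathbf z)-O(m^2\xi)\le\widehat G(\mathbf z)\le\tfrac14G(4\mathbf z)+O(m^2\xi).$$

*Proof sketch.* Fourier inversion and (M2) show that $\widehat G(\mathbf z)$ is close to $\frac12G(2\mathbf z)$. The error is a small multiple of $\sum P_{st}\min(z_{st}^2,1)$. The gaps between $G(\mathbf z)$, $\frac12G(2\mathbf z)$ and $\frac14G(4\mathbf z)$ absorb it. See §B. ∎

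**Theorem 9 (convergence).** All iterates of Def. 7 are admissible, and
$$F(\mathbf x^k)-\inf F\le(1-\theta)^k(2\Gamma+1)+2\delta/3 .$$

*Proof sketch.* The region $Z$ contains $\theta(\mathbf x^*-\mathbf x^k)$. Apply Lem. 8 to this point and to the chosen step, and use convexity. See §B. ∎

## 4 Complexity

It remains to build models and to minimize over them. We begin with the distances.

A *random walk* on a diagram assigns a number $p_e>0$ to each arc, with sum one over the arcs leaving any vertex other than an exit. Let $q(u,v)$ be the probability that the walk from $u$ visits $v$, so $q(u,u)=1$.

**Theorem 10.** Suppose that the numbers $\log(1/p_e)$ are at most $2^L$ and can be computed to $O(L)$ binary places in total time $\widehat O(m)$. In time $\widehat O(m)$, a randomized algorithm adds arcs to the diagram and gives all arcs nonnegative integer lengths. With probability at least $1-2^{-L}$, for all $u,v\in V$,
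$$
\log\frac1{q(u,v)}\le\mathrm{dist}(u,v)\le\beta\Big(1+\log\frac1{q(u,v)}\Big),\qquad\beta=e^{O(\sqrt{\log m\log\log m})}.
$$

*Proof sketch.* Split a topological order between $u$ and $v$. Compare the arc where the walk from $u$ crosses the split with the arc where a reversed walk from $v$ crosses it. If the two laws overlap, shared sampling finds an arc to which both $u$ and $v$ can be joined. Otherwise the pair splits into two pairs, one of which is much more strongly correlated. Correlation is bounded, so this can happen only a few times along a branch of the recursion. See §C. ∎

**Proposition 11.** At an admissible $\mathbf x$ with $O(L)$-bit entries, a model of size $\widehat O(m)$ can be computed in time $\widehat O(m)$, with failure probability at most $6m^2\xi$.

*Proof sketch.* Thm. 10 gives $\mathcal N$. To obtain $\widehat{\mathbf P}$, compose the diagram along a binary tree and sparsify after every composition. We use the singular value approximation of Ahmadinejad et al. (2023), which implies (M2). The estimates are unbiased, which gives (M1). See §D. ∎

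For the minimization we use the following result.

**Lemma 12 (van den Brand et al., 2023, Thm. 1.1).** In a graph with $N$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $U'$ in absolute value, an exact minimum-cost flow can be computed deterministically in time $N^{1+o(1)}\log U\log U'$.

**Lemma 13.** Given a model from Prop. 11, a step of Def. 7 can be computed in time $\widehat O(m)$, keeping all iterates on a fixed grid of mesh $2^{-O(L)}$.

Our main theorem follows.

**Theorem 14.** For every feasible instance of Def. 2, a randomized algorithm runs in time
$$m^{1+o(1)}L^{O(1)}$$
and, with probability at least $1-2^{-L}$, returns $\mathbf x$ with
$$\mathrm{KL}(\Pi^*\|\Pi(\mathbf x))=F(\mathbf x)-\inf F\le2^{-L}.$$

*Proof.* By Thm. 9, $O(L/\theta)=\widehat O(1)$ steps suffice. Each takes time $\widehat O(m)$ by Prop. 11 and Lem. 13. Some model fails with probability $O(m^2\xi L/\theta)$, which is at most $2^{-L}$ for large $C$. In that event we stop when the time bound is reached. ∎

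**Corollary 15.** For feasible marginals, the guarantee of Thm. 14 is achieved in the following times, where $\widehat O$ refers to the displayed size.

1. $\widehat O\big(\sum_i\mathrm{nnz}(\mathbf K^{(i)})\big)$ for (SeqScale) with any $M$, where $\mathrm{nnz}$ counts nonzero entries.
2. $\widehat O(Nr)$ for $\mathbf K=\mathbf A\mathbf B^\top$ with given nonnegative $N\times r$ factors.
3. $\widehat O(k\nu^{k+1})$ for a Kronecker product of $k$ nonnegative $\nu\times\nu$ matrices.

*Proof.* Each kernel is a product of matrices with the stated total number of nonzero entries, up to a constant factor. In case 3, change one coordinate at a time. Discard vertices that lie on no path from the first layer to the last. ∎

One could instead compose the *costs* by the min-plus product and regularize afterwards. That problem is harder. The Orthogonal Vectors hypothesis says that, for every $\kappa>0$, no $N^{2-\kappa}k^{O(1)}$-time randomized algorithm decides whether two sets of $N$ vectors in $\{0,1\}^k$ contain an orthogonal pair (see Williams, 2005).

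**Proposition 16.** Under this hypothesis, for every $\kappa>0$, the entropic OT value for the cost $C_{ij}=\min_l(C^{(1)}_{il}+C^{(2)}_{lj})$ cannot be computed to error $m^{-2}$ in time $O(m^{2-\kappa})$. This holds even for $\epsilon=1$, uniform marginals and $0/1$ components.

Lem. 13 and Prop. 16 are proved in §E.

## 5 Related Works

**Composed transports and Schrödinger bridges.** Georgiou and Pavon (2015) solve (SeqScale) by a Sinkhorn iteration that contracts the Hilbert metric. Kernels given by factors also underlie the methods of Solomon et al. (2015), Scetbon and Cuturi (2020) and Balsubramani (2026). Fan et al. (2022) bound the complexity of Sinkhorn iterations for graph-structured costs. Peyré (2026) does so for flows with an entropy on each arc. These complexity bounds are polynomial in the inverse accuracy, as are the global rates in the recent analyses of Wang (2026) and Chen and Xu (2026).

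**High-accuracy scaling.** Cohen et al. (2017) and Allen-Zhu et al. (2017) use Newton steps inside a box. Their iteration counts grow with the range of the optimal potentials, and hence with $\|\mathbf C\|_\infty/\epsilon$. Chen et al. (2022) avoid this for explicit matrices. Applied to a diagram, their algorithm first needs the composed kernel, which can have $\Theta(m^2)$ nonzero entries. We know of no earlier bound of the form of Thm. 14. Comparing a surrogate with rescalings of the objective, as in Lem. 8, follows the iterative refinement of Adil et al. (2019). Solving convex flow problems through piecewise-linear approximations is classical (Hochbaum and Shanthikumar, 1990).

**Sparsifiers and shortcuts.** Singular value approximation, its behaviour under products, and its construction through expanders are due to Ahmadinejad et al. (2023). Sampling alternate edges of even cycles is used by Chu et al. (2018). We include proofs because we need an unbiased version for general diagrams. A sparsifier drops entries that the optimal scaling may need, which is why we also use Thm. 10.

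For plain reachability, a near-linear number of shortcuts cannot always give subpolynomial path lengths (Hesse, 2003). Thm. 10 escapes this bound because only likely pairs need few hops. Its proof borrows shared sampling from Broder (1997) and the majority summary from Boyer and Moore (1991). Its last step adapts the argument of Hoza and Zuckerman (2018) for branching programs with small acceptance probability.

## 6 Conclusion

The Gibbs kernel of any string diagram of OTs can be scaled to high accuracy in time almost linear in the size of its components. The result is asymptotic, since it inherits the large subpolynomial factors of current flow algorithms. It does not bound the number of steps of the square-root iteration of Watanabe and Isobe. Two questions remain: whether the randomness can be removed, and whether the theorem extends to diagrams with feedback.

## A Proofs in §2

**Proof of Prop. 3.** The objective is $\epsilon J(\Pi)$, where $J(\Pi)=\sum_\gamma\Pi_\gamma(\log(\Pi_\gamma/K_\gamma)-1)$. For feasible $\Pi$, the mean of $x_{st}$ under $\Pi$ is $\langle\mathbf d,\mathbf x\rangle$. Hence
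$$J(\Pi)+F(\mathbf x)=\mathrm{KL}(\Pi\|\Pi(\mathbf x)).$$
The convex conjugate of $J$ is a sum of exponentials, which is finite and continuous everywhere. Fenchel duality therefore gives $\inf F=-J(\Pi^*)$. This proves both identities.

Next, $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$, so $\|\sqrt{\Pi^*}-\sqrt{\Pi(\mathbf x)}\|_2\le\sqrt\delta$. By Cauchy–Schwarz, the $\ell_1$ distance is at most $\sqrt\delta(2+\sqrt\delta)\le3\sqrt\delta$. ∎

**Proof of Lem. 5.** There are at most $2^m$ routes, and $|\log K_\gamma|\le m2^L$. So $\|\mathbf K\|_1\le e^\Gamma$, and every nonzero $K_{st}$ is at least $e^{-\Gamma}$. The first bound gives $F(\mathbf x^0)\le1+\Gamma$.

Let $\mathbf Q$ be a coupling of $\mathbf a,\mathbf b$ supported on the support of $\mathbf K$, and put $\mu=\|\mathbf P(\mathbf x)\|_1$. On that support, $x_{st}\le\Gamma+\log\mu$. Since $\langle\mathbf d,\mathbf x\rangle=\sum Q_{st}x_{st}$,
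$$F(\mathbf x)\ge\mu-\log\mu-\Gamma\ge\mu/2-\Gamma .$$

Now take $\mathbf x$ with $F(\mathbf x)\le\inf F+\delta/6$. Then $\mu\le8\Gamma$, so $x_{st}\le3\Gamma$ on the support of $\mathbf K$. Sort the coordinates of $\mathbf x$. Wherever two consecutive values differ by more than $3\Gamma$, shrink that gap to $3\Gamma$.

On the support of $\mathbf K$, each difference $x_{st}$ either stays the same or increases to a value at most $-3\Gamma$. Thus $\langle\mathbf d,\mathbf x\rangle$ does not decrease, and $\|\mathbf P(\mathbf x)\|_1$ increases by at most $e^{-2\Gamma}\le\delta/6$. Translating all coordinates leaves $F$ unchanged and brings the vector into $[-R,R]^{S\cup T}$. ∎

## B Proofs in §3

Fix a Schwartz function $\chi$ with $0\le\chi(r)\le e^{2r}$ for all $r$, and $\chi(r)=e^{2r}$ for $r\le1$. For instance, multiply $e^{2r}$ by a smooth cutoff. Write $\chi(r)=\int\widehat\chi(\omega)e^{\mathrm i\omega r}d\omega$, and set
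$$C_0=\int|\widehat\chi(\omega)|(1+\omega^2)\,d\omega\in[1,\infty),\qquad\eta=\frac1{24C_0}.$$

**Proof of Lem. 8.** By (M3) and the choice of $\theta$, every $\mathbf z\in Z$ has $z_{st}\le\lambda_{st}/(2\Lambda)$. There are two cases.

- If $P_{st}\ge e^{-\Lambda}$, then $z_{st}\le1$. By (M1), this covers the support of $\widehat{\mathbf P}$.
- If $0<P_{st}<e^{-\Lambda}$, then $z_{st}\le\frac14\log(1/P_{st})$. Hence $P_{st}e^{2z_{st}}\le\sqrt{P_{st}}\le\xi$.

So replacing $e^{2z_{st}}$ by $\chi(z_{st})$ does not change the sum weighted by $\widehat{\mathbf P}$. It changes the sum weighted by $\mathbf P$ by at most $n^2\xi$.

Put $\Psi=\sum P_{st}\min(z_{st}^2,1)$. Apply (M2) to $\omega\mathbf z$, use $|e^{\mathrm i\omega r}-1|^2\le4(1+\omega^2)\min(r^2,1)$, and integrate against $|\widehat\chi|$. This gives
$$\Big|\sum(\widehat P_{st}-P_{st})\chi(z_{st})\Big|\le4\eta C_0\Psi+O(m^2\xi).$$
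At $\mathbf z=0$, (M2) shows that the total masses differ by $O(m^2\xi)$. Therefore
$$\big|\widehat G(\mathbf z)-\tfrac12G(2\mathbf z)\big|\le\Psi/12+O(m^2\xi).$$
On the other hand,
$$
\tfrac12G(2\mathbf z)-G(\mathbf z)=\tfrac12\sum P_{st}(e^{z_{st}}-1)^2,\qquad
\tfrac14G(4\mathbf z)-\tfrac12G(2\mathbf z)=\tfrac14\sum P_{st}(e^{2z_{st}}-1)^2 .
$$
Both are at least $\Psi/12$, because $(e^{2r}-1)^2\ge(e^r-1)^2\ge\frac13\min(r^2,1)$. ∎

**Proof of Thm. 9.** Let $\mathbf x=\mathbf x^k$ be admissible and put $\mathbf z^*=\mathbf x^*-\mathbf x$. We have $P_{st}e^{z^*_{st}}\le8\Gamma\le e^\Lambda$, so $z^*_{st}\le\lambda_{st}\le\mathrm{dist}_{\mathcal N}(s,t)$. The box is convex, so $\theta\mathbf z^*\in Z$.

Let $\mathbf z$ be the chosen step. By Lem. 8,
$$
G(\mathbf z)\le\widehat G(\theta\mathbf z^*)+O(m^2\xi)\le\tfrac14G(4\theta\mathbf z^*)+O(m^2\xi)\le\theta G(\mathbf z^*)+O(m^2\xi).
$$
The last inequality uses convexity, $G(0)=0$ and $4\theta\le1$. For large $C$, the error is at most $\theta\delta/3$. Hence
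$$F(\mathbf x^{k+1})\le(1-\theta)F(\mathbf x^k)+\theta\big(\inf F+2\delta/3\big).$$
Since $\inf F\le\Gamma+1$, the new point is admissible. Iterating, with $F(\mathbf x^0)-\inf F\le2\Gamma+1$, proves the bound. ∎

## C Proof of Thm. 10

Give each original arc an integer length between $\log(1/p_e)$ and $\log(1/p_e)+2$. Every added arc $(u,v)$ will have length at least $\log(1/q(u,v))$. Since $q(u,w)\ge q(u,v)q(v,w)$, the lower bound of the theorem follows.

For the upper bound we may assume that $m$ exceeds an absolute constant, since otherwise the original arcs suffice. Put $D=\exp\sqrt{\log m\log\log m}$.

### C.1 A dichotomy

Number the vertices in topological order. Repeated halving gives a binary tree of intervals of height $h=\lceil\log_2n\rceil$. Define
$$\pi(v)=\sum_uq(u,v)\in[1,n],\qquad\rho(u,v)=\frac{q(u,v)}{\pi(v)}\le1 .$$
The values $\pi$ are computed from $\pi(v)=1+\sum_{e=(w,v)}\pi(w)p_e$.

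Let $I$ be a tree interval with halves $I_1,I_2$, and let $E_I$ be the set of arcs from $I_1$ to $I_2$. For $u\in I_1$, $v\in I_2$ and $e=(w,w')\in E_I$, put
$$A_u(e)=q(u,w)p_e,\qquad B_v(e)=\frac{\pi(w)\,p_e\,q(w',v)}{\pi(v)} .$$
A path uses at most one arc of $E_I$. Hence $\sum_eA_u(e)\le1$. For the same reason $\sum_eq(u',w)p_eq(w',v)\le q(u',v)$ for every $u'\in V$. Summing over $u'$ gives $\sum_eB_v(e)\le1$.

**Lemma 17.** If $u\in I_1$, $v\in I_2$ and $q(u,v)>0$, then at least one of the following holds.

- **(Overlap)** $\sum_{e\in E_I}\min(A_u(e),B_v(e))\ge1/(4D)$.
- **(Split)** There is $e=(w,w')\in E_I$ with $p_e\ge q(u,v)/(4m)$, such that $\rho(u,w)$ and $\rho(w',v)$ are both at least $\rho(u,v)/4$, and one of them is at least $D\rho(u,v)$.

*Proof.* Every path from $u$ to $v$ uses exactly one arc of $E_I$. So $\mu(e)=q(u,w)p_eq(w',v)/q(u,v)$ is a distribution on $E_I$. By the definitions,
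$$\mu(e)=A_u(e)\frac{\rho(w',v)}{\rho(u,v)}=B_v(e)\frac{\rho(u,w)}{\rho(u,v)} .$$
The arcs whose first ratio is below $1/4$ therefore have $\mu$-mass at most $1/4$. The same is true for the second ratio. It is also true for the arcs with $p_e<q(u,v)/(4m)$, because $\mu(e)\le p_e/q(u,v)$.

The remaining arcs have mass at least $1/4$. If (Split) fails, both ratios are below $D$ on these arcs. There $\min(A_u,B_v)\ge\mu/D$, and (Overlap) follows. ∎

### C.2 Joining the overlapping pairs

**Lemma 18.** In time $\widehat O(m)$ we can add arcs $(u,v)$, each of length $O(\log m)$ and at least $\log(1/q(u,v))$, so that with probability at least $1-2^{-L}$ every pair satisfying (Overlap) is joined by at most two of them.

*Proof.* **Summaries.** Call a nonnegative vector *balanced* if no entry exceeds the sum of the others. Balanced vectors form a convex cone. A *summary* of $\mathbf y\ge0$ is a pair $(e,\kappa)$ with $\kappa\ge0$, such that $\mathbf y-\kappa\mathbf 1_e$ is nonnegative and balanced. Here $\mathbf 1_e$ is a unit vector. Summaries have three properties.

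- We always have $y_e\ge\kappa$.
- If some entry $y_{e'}$ exceeds the sum of the others by $r>0$, then $e=e'$ and $\kappa\ge r$. Indeed, this excess is a linear function that is nonpositive on balanced vectors.
- Summaries can be scaled and added in constant time. If the two indices agree, add the weights. Otherwise keep the heavier index with the difference of the weights, since $\mathbf 1_e+\mathbf 1_{e'}$ is balanced.

For $e=(w,v)$, let $\tilde p_e=\pi(w)p_e/\pi(v)$. These numbers sum to at most one over the arcs entering $v$. We have
$$
A_u=\sum_{e=(u,u'),\,u'\in I_1}p_eA_{u'}+\sum_{e=(u,w')\in E_I}p_e\mathbf 1_e,\qquad
B_v=\sum_{e=(v',v),\,v'\in I_2}\tilde p_eB_{v'}+\sum_{e=(w,v)\in E_I}\tilde p_e\mathbf 1_e .
$$
Thus, for any $X\subseteq E_I$, one pass over the arcs incident to $I$ computes summaries of all restrictions $A_u|_X$ and $B_v|_X$.

Put $j_0=\lceil\log_2(8Dm)\rceil$. We round all coefficients and weights downwards, using $O(L)$ bits. Since the coefficients at a vertex sum to at most one, errors accumulate only additively. Each result is then an exact summary of an entrywise smaller vector, within $\ell_1$ distance $2^{-j_0}/8$ of the true one.

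**Trials.** A trial at scale $j\in\{0,\dots,j_0\}$ puts each arc of $E_I$ into $X$ independently with probability $2^{-j}/8$, and computes the summaries. Suppose that a vertex obtains the summary $(e,\kappa)$, with $e=(w,w')$ and $\kappa\ge2^{-j}/4$. If the vertex is $u\in I_1$, add the arc $(u,w')$. If it is $v\in I_2$, add $(w',v)$, omitting loops.

We have $q(u,w')\ge A_u(e)\ge\kappa$ and $q(w',v)\ge B_v(e)/n\ge\kappa/n$. So the common length $j_0+h+2=O(\log m)$ is large enough for all these arcs.

Now let $(u,v)$ satisfy (Overlap), and put $y_e=\min(A_u(e),B_v(e))$. Arcs with $y_e<2^{-j_0}$ contribute at most $1/(8D)$ to $\sum y_e$. Hence, for some $j\le j_0$, at least $2^j/(16D(j_0+1))$ arcs have $2^{-j}\le y_e<2^{1-j}$. For each such arc, consider the event
$$e\in X\quad\text{and}\quad\sum_{e'\in X\setminus\{e\}}\big(A_u(e')+B_v(e')\big)\le2^{-j}/2 .$$
The sum has mean at most $2^{-j}/4$ and is independent of whether $e\in X$. So the event has probability at least $2^{-j}/16$. These events are disjoint for different such arcs.

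When one of them occurs, $e$ exceeds the rest of $X$ by at least $2^{-j}/2$ in both $A_u$ and $B_v$. Both summaries then name $e$, with weight at least $2^{-j}/4$ after rounding. So $u$ and $v$ are joined through $w'$.

A trial at this scale therefore succeeds with probability at least $1/(256D(j_0+1))$. Run $O(Dj_0L)$ trials for every scale and every interval, and take a union bound over pairs. The intervals on one level of the tree are incident to $O(m)$ arcs in total, so the time is $\widehat O(m)$. ∎

Assume from now on that Lem. 18 succeeds.

### C.3 Likely pairs

Suppose that $q(u,v)\ge1/(2m)$. Construct a path recursively as follows.

If $u=v$, stop. Otherwise take the smallest tree interval containing both vertices. If (Overlap) holds, use the added arcs. If not, take the arc $(w,w')$ from (Split) and recurse on $(u,w)$ and $(w',v)$. *Mark* one of these two children whose $\rho$ is at least $D$ times that of its parent.

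The recursion has depth at most $h$. At the root, $\rho\ge1/(2mn)$. A pair reached through $j$ marked steps therefore satisfies
$$1\ge\rho\ge\frac{D^j}{4^h\cdot2mn}\ge\frac{D^j}{64m^4}.$$
So $j\le j_1:=\lfloor\log(64m^4)/\log D\rfloor$. A node of the recursion is determined by its depth and the positions of its marked steps. There are consequently at most $(h+1)^{j_1+1}$ nodes.

Each node contributes length $O(\log m)$. For an arc supplied by (Split), this follows from $p_e\ge\rho/(4m)\ge1/(256m^5)$. Hence
$$\mathrm{dist}(u,v)\le\beta_0:=O\big((h+1)^{j_1+1}\log m\big)=e^{O(\sqrt{\log m\log\log m})}.$$

### C.4 All pairs

Fix $v$, write $r(u)=q(u,v)$, and suppose that $0<r(u)\le1/2$. Every path from $u$ to $v$ contains an arc $e=(w,w')$ with $r(w)<2r(u)\le r(w')$. One such arc therefore satisfies
$$q(u,w)\,p_e\,r(w')\ge r(u)/m .$$
Since $p_er(w')\le r(w)<2r(u)$, we get $q(u,w)\ge1/(2m)$. The same display gives $1/p_e\le m\,r(w')/r(u)$. By §C.3,
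$$\mathrm{dist}(u,w')\le\beta_0+2+\log m+\log\frac{r(w')}{r(u)} .$$
Repeat from $w'$. The value of $r$ at least doubles each time. After at most $\log_2(1/q(u,v))$ repetitions it exceeds $1/2$, and §C.3 completes the path. The last terms telescope to at most $\log(1/q(u,v))$. This proves the theorem with $\beta=O(\beta_0+\log m)$. ∎

## D Proof of Prop. 11

### D.1 Singular value approximation

For a nonnegative matrix $\mathbf Q$ and complex vectors $\mathbf y,\mathbf w$, put $\mathcal E_Q(\mathbf y,\mathbf w)=\sum_{ij}Q_{ij}|y_i-w_j|^2$. Write $\widehat{\mathbf Q}\approx_\zeta\mathbf Q$ if $\widehat{\mathbf Q}$ is nonnegative, has the same marginals as $\mathbf Q$, and satisfies
$$
|\mathbf y^\top(\widehat{\mathbf Q}-\mathbf Q)\mathbf w|\le\zeta\sqrt{\mathcal E_Q(\mathbf y,\mathbf w')\,\mathcal E_Q(\mathbf y',\mathbf w)}\qquad\text{for all }\mathbf y,\mathbf y',\mathbf w,\mathbf w'. \tag{1}
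$$
Delete zero rows and columns, and let $\mathbf r,\mathbf c$ be the marginals. The *normalization* $\mathbf W=\mathrm{Diag}(\mathbf r)^{-1/2}\mathbf Q\,\mathrm{Diag}(\mathbf c)^{-1/2}$ has operator norm one, with singular vectors $\sqrt{\mathbf r},\sqrt{\mathbf c}$. Put
$$\mathcal D_W(\mathbf y)=\|\mathbf y\|_2^2-\|\mathbf W^\top\mathbf y\|_2^2,\qquad\mathcal D'_W(\mathbf w)=\|\mathbf w\|_2^2-\|\mathbf W\mathbf w\|_2^2 .$$
Minimizing over $\mathbf y',\mathbf w'$ and rescaling shows that (1) is equivalent to
$$|\mathbf y^\top(\widehat{\mathbf W}-\mathbf W)\mathbf w|\le\zeta\sqrt{\mathcal D_W(\mathbf y)\,\mathcal D'_W(\mathbf w)}\qquad\text{for all }\mathbf y,\mathbf w. \tag{2}$$
If the column sums $\mathbf c$ of $\mathbf Q_1$ equal the row sums of $\mathbf Q_2$, define $\mathbf Q_1\circ\mathbf Q_2=\mathbf Q_1\mathrm{Diag}(\mathbf c)^{-1}\mathbf Q_2$. Its normalization is $\mathbf W_1\mathbf W_2$.

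**Lemma 19 (cf. Ahmadinejad et al., 2023).**

1. The relation $\approx_\zeta$ is preserved by sums, including direct sums.
2. If $\widehat{\mathbf Q}_i\approx_\zeta\mathbf Q_i$ for $i=1,2$, then $\widehat{\mathbf Q}_1\circ\widehat{\mathbf Q}_2\approx_{\zeta+\zeta^2}\mathbf Q_1\circ\mathbf Q_2$.
3. If $\mathbf Q''\approx_{\zeta'}\mathbf Q'\approx_\zeta\mathbf Q$ and $\zeta\le1/2$, then $\mathbf Q''\approx_{\zeta+2\zeta'}\mathbf Q$.

*Proof.* Part 1 follows from (1) and Cauchy–Schwarz.

For part 2, put $\Delta_i=\widehat{\mathbf W}_i-\mathbf W_i$. The error of the product is $\Delta_1\mathbf W_2+\mathbf W_1\Delta_2+\Delta_1\Delta_2$. We have
$$
\mathcal D_{W_1W_2}(\mathbf y)=\mathcal D_{W_1}(\mathbf y)+\mathcal D_{W_2}(\mathbf W_1^\top\mathbf y),\qquad
\mathcal D'_{W_1W_2}(\mathbf w)=\mathcal D'_{W_1}(\mathbf W_2\mathbf w)+\mathcal D'_{W_2}(\mathbf w).
$$
By (2) and Cauchy–Schwarz, the first two error terms together contribute at most $\zeta\sqrt{\mathcal D_{W_1W_2}(\mathbf y)\mathcal D'_{W_1W_2}(\mathbf w)}$. Also, (2) gives $\|\Delta_1^\top\mathbf y\|_2^2\le\zeta^2\mathcal D_{W_1}(\mathbf y)$ and $\|\Delta_2\mathbf w\|_2^2\le\zeta^2\mathcal D'_{W_2}(\mathbf w)$. So the third term contributes at most $\zeta^2$ times the same square root.

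For part 3, note that $\mathcal D_W(\mathbf W\mathbf w)\le\mathcal D'_W(\mathbf w)$, because $\sigma^2(1-\sigma^2)\le1-\sigma^2$ for each singular value $\sigma$. Hence (2) gives
$$\mathcal D'_{W'}(\mathbf w)\le\mathcal D'_W(\mathbf w)+2|\langle\mathbf W\mathbf w,(\mathbf W'-\mathbf W)\mathbf w\rangle|\le(1+2\zeta)\mathcal D'_W(\mathbf w).$$
The same bound holds for $\mathcal D$. Apply the triangle inequality. ∎

### D.2 Unbiased sparsification

We use two published facts.

- **Matrix Bernstein inequality (Tropp, 2012).** The average of $k$ independent centered $\nu_1\times\nu_2$ matrices of norm at most $2$ has norm above $r\le1$ with probability at most $(\nu_1+\nu_2)e^{-kr^2/10}$.
- **Expander decomposition (Chuzhoy et al., 2020).** In deterministic time $N^{1+o(1)}$, the vertices of an unweighted graph with $N$ edges can be partitioned so that each part induces a graph of conductance at least $N^{-o(1)}$, and at most half of the edges join different parts.

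**Lemma 20.** Let $\mathbf Q$ have at most $\nu=O(m)$ rows and columns, and be given as a sum of nonnegative rank-one matrices. Suppose that the terms are specified by their nonzero marginals, which are $N$ dyadic numbers of $L^{O(1)}$ bits each, with $N=\widehat O(m)$. Let $1\le1/\zeta\le L^{O(1)}$.

In time $\widehat O(N)$ we can draw a nonnegative matrix $\widehat{\mathbf Q}$ with the marginals of $\mathbf Q$, mean $\mathbf Q$, and $\widehat O(\nu)$ nonzero entries. It satisfies $\widehat{\mathbf Q}\approx_\zeta\mathbf Q$ with probability at least $1-\xi^2$. The bound on the number of entries does not depend on $N$, and the common dyadic denominator grows by a factor $\widehat O(1)$.

*Proof.* We use one observation twice. Suppose that the normalization $\mathbf W$ of a matrix $\mathbf Y$ has second singular value at most $1-g$. Suppose also that we can draw nonnegative matrices with the marginals of $\mathbf Y$ and mean $\mathbf Y$. Average $k=O(L/(g\zeta)^2)$ independent draws, with $k$ a power of two.

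Each normalized draw has norm one. So the normalized error $\Delta$ of the average has norm at most $g\zeta/3$, except with probability $\xi^3$. The marginals agree, so $\Delta$ vanishes on the top singular vectors on both sides. On their orthogonal complements, $\mathcal D_W$ and $\mathcal D'_W$ are at least $g\|\cdot\|_2^2$. By (2), the average is a $\zeta/3$-approximation of $\mathbf Y$.

**First stage.** Treat each rank-one term separately, with $g=1$. Clear denominators, so that its marginals $r_i,c_j$ are integers with total $U$. Divide $\mathbb Z/U\mathbb Z$ into consecutive intervals of lengths $r_i$, and again into intervals of lengths $c_j$. Rotate the second partition uniformly at random.

The matrix of intersection sizes has the correct marginals and mean $r_ic_j/U$. Its number of nonzero entries is at most the number of intervals, and it is found by merging their endpoints. By the observation and Lem. 19(1), we obtain $\mathbf Q'\approx_{\zeta/3}\mathbf Q$ with $\widehat O(N)$ entries.

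**Second stage.** The binary expansion writes $\mathbf Q'$ as a weighted sum of $L^{O(1)}$ unweighted bipartite graphs. Apply expander decomposition to each, and repeat on the edges between parts. This partitions its edges into graphs of conductance at least $\phi=m^{-o(1)}$, with every vertex in $O(\log m)$ of them. By Cheeger's inequality, each has $g\ge\phi^2/2$.

To draw a sparse matrix for one such graph, set aside a subset of a spanning forest whose removal leaves all degrees even. Decompose the rest into closed trails. These have even length, so we can colour their edges alternately. Keep one of the two colours at random, double its weight, and repeat on the kept edges.

Each round preserves the marginals and the mean, and at least halves the number of remaining edges. The result is supported on $O(\log m)$ forests. Averaging and summing over all graphs gives $\widehat{\mathbf Q}\approx_{\zeta/3}\mathbf Q'$ with $\widehat O(\nu)$ entries. Lem. 19(3) and a union bound finish the proof. ∎

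### D.3 Constructing the model

**The walk at $\mathbf x$.** Starting from $g^+_s=e^{x_s}$ on $S$ and $g^-_t=e^{-x_t}$ on $T$, define
$$g^+_v=\sum_{e=(u,v)}g^+_uK_e,\qquad g^-_u=\sum_{e=(u,v)}K_eg^-_v .$$
Under $\Pi(\mathbf x)$, the mass on the arc $e=(u,v)$ is $f_e=g^+_uK_eg^-_v$. The mass through $v$ is $\tau_v=g^+_vg^-_v\le8\Gamma$. The numbers $p_e=f_e/\tau_u$ define a random walk. Telescoping along routes gives
$$P_{st}=\tau_s\,q(s,t).$$
The logarithms of $g^\pm_v,f_e,\tau_v,p_e$ are bounded by $2^{O(L)}$ in absolute value. Log-sum-exp is $1$-Lipschitz in the maximum norm, so they can be computed to $O(L)$ places in time $mL^{O(1)}$.

**The network.** Apply Thm. 10 to this walk, enlarging $L$ by a constant factor so that its hypotheses hold and it fails with probability at most $\xi$. Put $\sigma_s=\Lambda+\log(1/\tau_s)\ge1$. Precede each entrance by a new vertex, which takes over its name. Join the two by an arc of integer length in $[\sigma_s,\sigma_s+2]$. Since $\lambda_{st}=\sigma_s+\log(1/q(s,t))$, property (M3) holds with $\alpha=\beta+3$.

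**Rounding the flow.** Choose nonnegative multiples of $\xi$ with
$$f_e-2\xi\le\tilde f_e\le f_e,\qquad\tau_v\le\tilde\tau_v\le\tau_v+2\xi .$$
Give each vertex $v$ an external input arc and an external output arc. Weight them so that the total inflow and the total outflow at $v$ both equal $\tilde\tau_v$. Discard arcs of weight zero.

Let every vertex distribute incoming mass in proportion to its outgoing weights. Write $\widetilde P_{uv}$ for the mass that enters by the input of $u$ and leaves by the output of $v$.

Comparing route by route gives $\widetilde P_{st}\le P_{st}$ on $S\times T$. The inputs outside $S$ have total weight at most $2\xi(n+m)\le6m\xi$, and so do the outputs outside $T$. Thus $\widetilde{\mathbf P}$ has mass at most $12m\xi$ outside $S\times T$, and at least $\|\mathbf P\|_1-6m\xi$ inside. Extending $\mathbf P$ by zero,
$$\|\widetilde{\mathbf P}-\mathbf P\|_1\le18m\xi . \tag{3}$$

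**Composing along the tree.** For an interval $I$ in the tree of §C.1, let $\mathbf Q_I$ record the mass that enters $I$ by one arc and leaves by another, including external arcs. Its marginals are the weights of those arcs. At a leaf it has rank one, and at the root it is $\widetilde{\mathbf P}$. If $I$ has halves $I_1,I_2$, then, after matching indices,
$$\mathbf Q_I=(\mathbf Q_{I_1}\oplus\mathbf D_2)\circ(\mathbf D_1\oplus\mathbf Q_{I_2}). \tag{4}$$
Here $\mathbf D_2$ is the diagonal matrix of weights of the arcs entering $I_2$ from outside $I$. Likewise, $\mathbf D_1$ corresponds to the arcs leaving $I_1$ for the outside of $I$.

Compute estimates $\widehat{\mathbf Q}_I$ from the leaves upwards, with fresh randomness at every node. At a leaf, apply Lem. 20. At an inner node, substitute the two estimates into (4) and apply Lem. 20 to the result. This is possible because $\mathbf X\circ\mathbf Y$ is a sum of rank-one matrices, whose marginals are the columns of $\mathbf X$ and the matching rows of $\mathbf Y$.

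The size of $\widehat{\mathbf Q}_I$ and the work at $I$ are $\widehat O(1)$ times the number of arcs incident to $I$. There are $O(\log m)$ levels. So all numbers keep $L^{O(1)}$ bits, and the total time is $\widehat O(m)$.

Use $\zeta=\eta/(9(h+1)^2)$. With probability at least $1-\xi$, all calls succeed. We claim that the error at height $j$ is then at most $3(j+1)\zeta$. Indeed, the square of this bound is at most $\zeta$. By Lem. 19, composition therefore adds at most $\zeta$, and sparsification adds at most $2\zeta$. The root estimate thus satisfies $\widehat{\mathbf Q}\approx_\eta\widetilde{\mathbf P}$.

Moreover, $\mathbb E\widehat{\mathbf Q}=\widetilde{\mathbf P}$. This holds because the two children of a node are independent, and $\circ$ is bilinear when the marginals are fixed.

**Checking (M1) and (M2).** Let $\widehat{\mathbf P}$ consist of the entries of $\widehat{\mathbf Q}$ in $S\times T$ that are at least $\xi$. If $P_{st}<\xi^2$, Markov's inequality shows that this entry survives with probability at most $\xi$. So (M1) fails with probability at most $4m^2\xi$.

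Since $\widehat{\mathbf Q}$ has the marginals of $\widetilde{\mathbf P}$,
$$\|\widehat{\mathbf Q}-\widehat{\mathbf P}\|_1\le12m\xi+4m^2\xi . \tag{5}$$
Extend $\mathbf z$ by zero to $V$. Apply (1) with $\mathbf y=\mathbf w'=e^{\mathrm i\mathbf z}$ and $\mathbf w=\mathbf y'=e^{-\mathrm i\mathbf z}$. This gives
$$\Big|\sum_{u,v}(\widehat Q_{uv}-\widetilde P_{uv})e^{\mathrm iz_{uv}}\Big|\le\eta\sum_{u,v}\widetilde P_{uv}|e^{\mathrm iz_{uv}}-1|^2 .$$
By (3) and (5), replacing $\widehat{\mathbf Q},\widetilde{\mathbf P}$ by $\widehat{\mathbf P},\mathbf P$ costs at most $70m^2\xi$. This is (M2). The total failure probability is at most $2\xi+4m^2\xi\le6m^2\xi$. ∎

## E Remaining Proofs in §4

**Proof of Lem. 13.** *Difference constraints.* The distance constraints on $\mathbf z$ hold exactly when $\mathbf z$ extends to the vertices of $\mathcal N$ with $z_{uv}\le\theta\ell_{uv}$ on every arc, where $\ell$ is the length. One direction follows by summing along paths. For the other, put $z_u=\min_{t\in T}(z_t+\theta\,\mathrm{dist}_{\mathcal N}(u,t))$ for $u\notin S$.

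The box constraints are difference constraints relative to one extra vertex of potential zero. So $Z$ is described by $\widehat O(m)$ difference constraints with nonnegative right-hand sides.

Fix a mesh $\omega=2^{-C'L}$, with $C'$ much larger than $C$. Assume inductively that $\mathbf x$ lies on this grid. Then so do all right-hand sides.

*Halving the gap.* For a pair in the support of $\widehat{\mathbf P}$, feasible differences lie in $[-4R,1]$ by Lem. 8. On this interval, $g(r)=\frac12\widehat P_{st}(e^{2r}-1)$ is convex, increasing and $2^{O(L)}$-Lipschitz.

Given a feasible grid point with difference $r_0$, let $\bar g$ be the piecewise-linear interpolant of $g$ at the following nodes: $r_0$, the two endpoints, and the points $r_0\pm2^j\omega$ with $j\ge0$ that lie in the interval. There are $O(L)$ nodes. We have $\bar g\ge g$, and
$$\bar g\Big(\frac{r_0+r}2\Big)\le\frac{g(r_0)+g(r)}2+2^{O(L)}\omega . \tag{6}$$
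To see this, suppose first that $|r-r_0|\ge\omega$. Then some node lies between the midpoint and $r$. At that node and at $r_0$, the convex function $\bar g$ is at most the chord of $g$ from $r_0$ to $r$. The same follows at the midpoint. If $|r-r_0|<\omega$, use the Lipschitz bound.

Write $\bar g(r)=\text{const}+\sum_j\kappa_j(r-r_j)_+$, where $r_j$ are the nodes and $\kappa_j\ge0$. Round the $\kappa_j$ to multiples of $\omega$. For large $C'$, the rounding errors and the errors in (6), summed over all pairs, are each at most $\xi/16$.

Now minimize the resulting piecewise-linear objective exactly. Compare its minimizer with the midpoint between the current point and a minimizer of $\widehat G$. By (6), the new gap in $\widehat G$ is at most half the old one plus $\xi/4$. The gap at $\mathbf z=0$ is $2^{O(L)}$, so $O(L)$ repetitions reduce it to $\xi$.

*Solving the linear program.* Each piecewise-linear problem is dual to a minimum-cost flow problem with supplies $\mathbf d$. A term $\kappa(z_{uv}-r)_+$ gives an arc of cost $r$ and capacity $\kappa$. A constraint $z_{uv}\le r$ gives an uncapacitated arc of cost $r\ge0$. Capping the latter arcs at $\|\mathbf d\|_1+\sum\kappa$ does not change the optimal value. After clearing denominators, Lem. 12 finds an optimal flow in time $\widehat O(m)$.

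Take its residual graph in the uncapped problem, and add a root joined to every vertex at cost zero. The negatives of the distances from this root are optimal potentials, and they lie on the grid. To compute them, use Lem. 12 again to send one unit from the root to every vertex, with all capacities equal to the number of vertices. The support of an optimal flow reaches every vertex and contains only arcs of shortest paths. A graph search in this support gives the distances. ∎

**Proof of Prop. 16.** Given vectors $\mathbf u_i,\mathbf v_j\in\{0,1\}^k$ for $i,j\le N$, put $C^{(1)}_{il}=1-u_{il}$ and $C^{(2)}_{lj}=1-v_{jl}$. Then $m=2Nk$. We have $C_{ij}\ge1$ for orthogonal pairs, and $C_{ij}=0$ otherwise.

Up to a known additive constant, the entropic OT value is the minimum over couplings of
$$\sum_{i,j}\big(C_{ij}Q_{ij}+Q_{ij}\log(N^2Q_{ij})-Q_{ij}+N^{-2}\big).$$
Each summand is at least $N^{-2}(1-e^{-C_{ij}})$. If there is no orthogonal pair, the product coupling shows that the minimum is zero. Otherwise the minimum exceeds $N^{-2}/2$. An error of $m^{-2}\le N^{-2}/4$ distinguishes the two cases. ∎
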